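# Exact Density-Peaks Clustering of Smooth Samples with About √n Range Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-Peaks Clustering (DPC) links each point to its nearest neighbor of higher local density, and each local density is a range count. When the cutoff ball holds a constant fraction of the $n$ points, the bounds of the $k$d-tree algorithms are quadratic, and range searching lowers the exponent only to $2-2/(d+1)$. We show that on random samples almost all of the range counts are unnecessary.

Let the points be drawn independently from a positive smooth density in fixed dimension $d\ge2$. Fix the cutoff distance and the center threshold, and let the noise threshold be a fixed fraction of $n$. Assume that this threshold is not a critical value of the expected local density, and that the critical points above it are nondegenerate. We compute the exact dependent points of all non-noise points in expected time $O(n^{3/2-1/(d+1)+\varepsilon})$. If the gradient flow is also Morse–Smale, we compute the exact clustering with an expected $n^{1/2+o(1)}$ range counts, in expected time $O(n^{3d/(2d+2)+\varepsilon})$. In the plane the time is $n^{1+o(1)}$. Both algorithms are correct with probability $1-n^{-\omega(1)}$ over the sample and their own random choices.

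## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$. Density-Peaks Clustering [15] groups these points around the peaks of their density, without a model of the cluster shapes.

**DPC framework.** The *local density* of a point is the number of points within distance $d_{cut}$ of it. Its *dependent point* is the nearest point of higher local density. Points of low density are noise, and points far from their dependent points are cluster centers. Every other point inherits the label of its dependent point.

**Motivation.** The standard exact algorithms begin by computing all $n$ local densities. Amagata and Hara [2] obtain time $O(n(n^{1-1/d}+\rho_{avg}))$ under assumptions on the data, where $\rho_{avg}$ is the average local density. Rodriguez and Laio [15] advise a cutoff that makes $\rho_{avg}$ one or two percent of $n$, and there this bound is quadratic. Range searching gives the exponent $2d/(d+1)$, which is $4/3$ in the plane and tends to $2$.

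Amagata and Hara also give two grid-based approximations. These nearly match the exact clustering in experiments, and the authors single out points near cluster borders as a source of error. This raises a question: can a grid computation be repaired into the *exact* clustering, and how many range counts does the repair need? The obstacle is that one wrong comparison can relabel a point together with everything that depends on it.

**Contributions.** For smooth samples, about $\sqrt n$ range counts suffice in every fixed dimension. Table 1 compares the bounds. Our results hold under the assumptions of §2.1: an independent sample, a fixed cutoff, a noise threshold proportional to $n$, and a nondegenerate expected density.

- **Filter-DPC (§3)** estimates all local densities by FFT, and makes a range count only when the estimates cannot decide a comparison. It returns the exact dependent point of every non-noise point. Its exponent is below $3/2$ in every dimension.
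- **Border-DPC (§4)** also skips comparisons that cannot change a label. If the gradient flow is Morse–Smale, it returns the exact noise, centers and labels with $n^{1/2+o(1)}$ range counts. In the plane it takes almost linear time.

Both are average-case results with a small probability of error. Neither algorithm outputs all the local densities.

**Table 1.** Costs under the assumptions of §2.1. Time is given by its exponent, up to an arbitrary $\varepsilon>0$.

| Algorithm | Range counts | Exponent | $d=2$ | $d=3$ | $d=8$ |
|---|---|---|---|---|---|
| Bounds of [2, 9] | $n$ | $2$ | $2$ | $2$ | $2$ |
| All densities by range searching | $n$ | $2d/(d+1)$ | $4/3$ | $3/2$ | $16/9$ |
| Filter-DPC | $\tilde O(n^{1/2+1/(2d)})$ | $3/2-1/(d+1)$ | $7/6$ | $5/4$ | $25/18$ |
| Border-DPC | $n^{1/2+o(1)}$ | $3d/(2d+2)$ | $1$ | $9/8$ | $4/3$ |

**Why $\sqrt n$?** The estimates leave about an $n^{-1/2+1/(2d)}$ fraction of the comparisons between neighbors undecided. A path of dependent points takes about $n^{1/d}$ steps of length $n^{-1/d}$, and we prove that its sideways moves cancel as in a random walk. Labels therefore mix only in a border of width about $n^{-1/(2d)}$. The product of the two fractions is $n^{-1/2}$, whatever the dimension.

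## 2 Preliminary

### 2.1 Problem Definition

Write $r=d_{cut}$, and let $B(u,t)$ be the open ball of radius $t$ about $u$.

**Definition 1 (Local density).** For $u\in\mathbb R^d$, let $\rho(u)=|P\cap B(u,r)|$. A *range count* is one exact evaluation of $\rho$. We call $v$ *higher* than $u$, written $v\succ u$, if $\rho(v)>\rho(u)$. Ties are broken lexicographically, as in [9].

**Definition 2 (Dependent point).** For $x\in P$, let $q(x)$ be the nearest higher point of $P$, and let $\delta(x)=|x-q(x)|$. The highest point has $\delta=\infty$. The *path* of $x$ is $x,q(x),q(q(x)),\dots$.

**Definition 3 (Clustering).** A point is *noise* if $\rho(x)<\rho_{min}$. Let $Q$ be the set of non-noise points. A point $x\in Q$ is a *center* if $\delta(x)\ge\delta_{min}$. The *label* of $x\in Q$ is the first center on its path.

**Assumption 1.** The parameters $d\ge2$, $r>0$, $\delta_{min}>0$ and $\tau>0$ are fixed, and $\rho_{min}=\tau n$. The points are drawn independently from a fixed positive $C^\infty$ density $f$. Put $F(u)=\int_{B(u,r)}f$. Then $\tau<\max F$, the number $\tau$ is not a critical value of $F$, and every critical point with $F>\tau$ has a nonsingular Hessian.

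Choose $\tau'\in(0,\tau)$ so that $[\tau',\tau]$ contains no critical value, and put $D=\{F\ge\tau'\}$. This set is compact, and it is forward invariant under the flow $\varphi_t$ of $\nabla F$. On $D$, the norm $|\nabla F|$ is comparable to the distance to the finitely many critical points.

**Assumption 2 (Morse–Smale; used only in §4).** The stable and unstable manifolds of the critical points in $D$ intersect transversally.

This condition is generic among gradient fields [17]. In the plane it says that no gradient line joins two saddles. In any dimension it is automatic when $D$ contains at most one saddle.

**Conventions.** The algorithms do not know $f$. We use a real RAM with the floor function and random numbers. Constants may depend on $f$ and on the fixed parameters, and $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-\omega(1)}$. Put
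$$s=n^{-1/d},\qquad K=(\log n)^{2/3},\qquad h=Ks,\qquad L=\lceil\log n\rceil,\qquad E=\sqrt{ns}\,\log n .$$

**Lemma 1.** *On any fixed compact set, the following hold w.h.p., both for $P$ and for a Poisson process of intensity $nf$.*

*(a) For all $u,v$, we have $|\rho(u)-nF(u)|\le\sqrt n\log n$ and*
$$\big|\rho(v)-\rho(u)-n(F(v)-F(u))\big|\le\sqrt{n(|u-v|+s)}\,\log n .$$

*(b) Every ball of radius $h/4$ contains a point. Every ball of radius $t\ge s$ contains $\tilde O(nt^d)$ points.*

*(c) For every $t$, only $\tilde O(\sqrt n)$ points in $D$ satisfy $|F(x)-t|\le 6n^{-1/2}\log n$.*

*Proof.* Apply Bernstein's inequality and a union bound over a net of mesh $1/n$. For (a), the symmetric difference of the two balls has probability $O(|u-v|)$. Moving a center to the net affects only a shell of width $O(1/n)$, which w.h.p. holds $O(\log^2n)$ points. For (b), use $K^d=\omega(\log n)$. For (c), the Morse lemma gives $\operatorname{vol}(D\cap\{|F-t|\le a\})=O(a\log(1/a))$ for small $a$, uniformly in $t$. □

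In particular, the non-noise points w.h.p. satisfy $F\ge\tau-o(1)$ and lie in $D$.

### 2.2 Straightforward Algorithm

Comparing all pairs solves DPC in $O(n^2)$ time. Our algorithms switch to this method if they run for more than $n^2$ steps. Events of probability $n^{-\omega(1)}$ therefore do not affect their expected costs.

### 2.3 Related Work

**Exact DPC.** Huang, Yu and Shun [9] parallelize the dependent point step of [2]. Their worst-case bound for the density step is the same as that of [2]. In the plane, all densities can be found in about $n^{4/3}$ time by unit-disk range counting [19].

**Estimates and filters.** Density estimation by binning and FFT goes back to Silverman [16]. Computing exactly only when an estimate is inconclusive is standard in geometric computation [6], and has been used for density classification [7]. What we add is a bound on how often DPC needs the exact value.

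**Paths of DPC.** Mode recovery by DPC and the related Quick Shift is studied in [10, 18]. Arias-Castro and Qiao [3] raise the question of pathwise consistency. Zhang and Chen [21] obtain it for a modified rule that inserts a gradient step. We need a quantitative statement for the original rule.

Locally, that rule resembles the directed spanning forest of Baccelli and Bordenave [4], whose renewal structure is developed in [5]. The closest work to our Lemma 7 is by Garcia-Sanchez [8], who bounds deviations in the radial spanning tree with exponent $1/2+\varepsilon$. Three ideas in our proof come from this line of work: an unexplored region ahead of the path, renewal, and symmetrization. Our setting adds an order that is noisy, depends on the sample, and degenerates at critical points.

## 3 Filter-DPC

This section uses Assumption 1 only.

### 3.1 Data Structure

Partition space into cubes of side $r$. Keep a cube if it and its neighbors together hold at least $\rho_{min}$ points. At most $3^d/\tau$ cubes are kept, and all points outside them are noise. W.h.p. the kept cubes lie in a fixed compact set, because the mass outside a large ball is below $\tau/2$.

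We use the following theorem of [1]. A family of $N$ semialgebraic sets of constant complexity in $\mathbb R^d$ can be preprocessed in expected time $O(N^{d+\varepsilon})$ so that the sets containing a query point can be counted in time $O(\log N)$.

**Lemma 2.** *Let $1\le N\le n$. W.h.p., after expected preprocessing time $O(n^{1+\varepsilon}N^{d-1})$, a range count in a kept cube takes time $\tilde O((n/N)^{1-1/d})$. For $N=1$, preprocessing takes $\tilde O(n)$ time.*

*Proof.* Cover the $r$-neighborhood of the kept cubes by $O(n/N)$ cells of side $(N/n)^{1/d}$. Each holds $\tilde O(N)$ points. In each cell, build the structure of [1] on the balls $B(y,r)$ about its points. A query sphere cuts $O((n/N)^{1-1/d})$ cells, which we query. The cells inside the sphere form $O((n/N)^{1-1/d})$ runs along grid rows, which we count by prefix sums. For $N=1$, scan the cut cells instead. □

For $n^{1/d}\le m\le n$, take $N=(mn^{-1/d})^{d/(d^2-1)}$. Then $m$ adaptively chosen range counts cost
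$$O\big((nm)^{d/(d+1)+\varepsilon}\big)\tag{1}$$
in total.

### 3.2 Local Density Computation

We estimate the densities on the grid $s\mathbb Z^d$. Let $w_a(u)=w((u-a)/s)$ be the weights of tensor-product Lagrange interpolation of degree $d$. For a point in the cell with lowest corner $a_0$, the nodes are $a_0+s\{0,\dots,d\}^d$. The function $w$ is bounded, piecewise polynomial and compactly supported.

Let $\nu$ be the following random measure. It is Lebesgue measure on the cells contained in $B(0,r)$. In each cell cut by the sphere, choose one uniform point, and give it mass $s^d$ if it lies in the ball. Define
$$\kappa(j)=s^{-d}\!\int w_j\,d\nu,\qquad k(x,y)=\sum_{a,b}w_a(x)\,\kappa(a-b)\,w_b(y),\qquad \hat\rho(x)=\sum_{y\in P}k(x,y).$$
For each kept cube, spread the nearby points onto the grid, convolve with $\kappa$ by FFT, and interpolate. This gives all the estimates in $O(n\log n)$ time.

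**Lemma 3.** *W.h.p., $|\hat\rho(x)-\rho(x)|\le E$ for every point $x\in P$ in a kept cube.*

*Proof.* For smooth $G$, interpolation gives $\sum_aw_a(u)G(a)=G(u)+O(s^{d+1})$. It reproduces polynomials of degree at most $d$, so
$$\sum_{a\in\mathbb Z^d}w(u-a)(u-a)^\alpha=\mathbf 1[\alpha=0]\qquad(|\alpha|\le d).$$
Integrating over the unit cube shows that $w$ has integral $1$ and vanishing moments of orders $1,\dots,d$. Hence $\int w_bf=s^d(f(b)+O(s^{d+1}))$, and
$$\int k(x,y)f(y)\,dy=\sum_aw_a(x)\int f(a-u)\,d\nu(u)+O(s^{d+1}).$$

The integral on the right has mean $F(a)$. Its random part has $O(s^{1-d})$ independent terms of size $O(s^d)$. By Hoeffding's inequality, w.h.p. it is $F(a)+O(Ks^{(d+1)/2})$ at all $O(n)$ relevant nodes. Since $ns^{(d+1)/2}=\sqrt{ns}$, we get
$$n\int k(x,y)f(y)\,dy=nF(x)+o(E).$$

The function $k(x,y)$ is bounded, and it equals $\mathbf 1[|x-y|<r]$ unless $|x-y|=r+O(s)$. Given $\nu$ and $x$, the error $\hat\rho(x)-\rho(x)$ is thus a sum of independent bounded terms with mean $o(E)$ and variance $O(ns)$. Bernstein's inequality and a union bound finish the proof. □

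To identify $Q$, make a range count for each point with $|\hat\rho(x)-\rho_{min}|\le E$. By Lemma 1(a,c), there are $\tilde O(\sqrt n)$ such points.

### 3.3 Dependent Point Computation

Call two points *ambiguous* if their estimates differ by at most $2E$. We compare an ambiguous pair by range counts, which we store, and any other pair by its estimates.

The procedure $\mathrm{Dep}(x)$ lists the points of $Q$ by increasing distance from $x$, using the grid and a doubling radius. It compares each with $x$ and stops at the first higher one. Every point higher than $x\in Q$ belongs to $Q$, so on the event of Lemma 3 the procedure returns $q(x)$.

Call $x\in Q$ *ordinary* if some $y\in Q$ within distance $h$ has $\hat\rho(y)>\hat\rho(x)+2E$. An ordinary point has $\delta(x)\le h$. Let $R(x)$ be the set of points of $Q$ within distance $Lh$ of $x$ that are ambiguous with $x$, including $x$ itself.

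For the analysis only, fix $\eta\in(0,1/(2d^2))$ and put
$$\gamma=\sqrt s\,n^{\eta},\qquad Z=\{x\in D:|\nabla F(x)|<\gamma\}.$$
Let $Z^+$ be the $3\gamma$-neighborhood of $Z$. It lies within $O(\gamma)$ of the critical points, so it holds $O(n\gamma^d)=O(n^{1/2+d\eta})$ points in expectation.

**Lemma 4.** *W.h.p. every $x\in Q\setminus Z$ is ordinary and has $|R(x)|\le L$. For any deterministic measurable $A\subset D\setminus Z$,*
$$\mathbb E\sum_{x\in Q\cap A}(|R(x)|-1)\le\tilde O\big(ns^{(d-1)/2}\big)\int_A\frac{dx}{|\nabla F(x)|}+o(1).\tag{2}$$

*Proof.* Let $e$ be the unit gradient at $x$. By Lemma 1(b), the ball $B(x+he/2,h/4)$ contains a point $y$. It satisfies $F(y)-F(x)\ge\gamma h/5$. Since $n\gamma h\ge n^\eta\sqrt{ns}$, Lemma 1(a) gives $\rho(y)-\rho(x)>4E$. So $x$ is ordinary.

By Lemmas 1(a) and 3, the set $R(x)$ lies in the slab
$$\{y:\ |y-x|\le Lh,\ |F(y)-F(x)|\le\tilde O(s^{(d+1)/2})\}.$$
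The derivative of $F$ along $e$ is at least $|\nabla F(x)|/2$ throughout $B(x,Lh)$. Given $x$, the expected number of other points in the slab is therefore $\tilde O(s^{(d-1)/2}/|\nabla F(x)|)$. Integrating over $A$ gives (2). This expectation is also $\tilde O(n^{-\eta})$, so the slab holds $L$ other points with probability at most $(\tilde O(n^{-\eta}))^L=n^{-\omega(1)}$. □

Call $x\in Q\cap Z$ a *jumper* if $\delta(x)>\gamma$.

**Lemma 5.** *W.h.p., calling $\mathrm{Dep}$ on all of $Q$ takes $\tilde O(n)$ time apart from range counts. There are $O(1)$ jumpers. The calls on $Q\cap Z$ make only $\tilde O(\sqrt n)$ range counts outside $Z^+$.*

*Proof.* Points with $\delta\ge t$ are pairwise at least $t$ apart, so $D$ holds $O(t^{-d})$ of them for $t\le1$. A call with $\delta\le2t$, where $t\ge s$, costs $\tilde O(nt^d)$, and no call costs more than $\tilde O(n)$. Summing over dyadic $t$ gives the time bound.

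The same separation shows that only $O(1)$ jumpers fit in $Z$. Each is ambiguous with $\tilde O(\sqrt n)$ points, by Lemma 1(a,c). Any other call on $Z$ compares only points of $Z^+$. □

### 3.4 Analysis

Filter-DPC calls $\mathrm{Dep}$ on every point of $Q$ and then propagates the labels. The calls can be made in any order, or in parallel.

**Theorem 1.** *Under Assumption 1, Filter-DPC w.h.p. returns the exact noise set, centers and labels, and the exact dependent point and distance of every non-noise point. It makes $\tilde O(n^{1/2+1/(2d)})$ range counts in expectation. For every fixed $\varepsilon>0$, it can be run in expected time $O(n^{3/2-1/(d+1)+\varepsilon})$.*

*Proof.* Correctness follows from Lemma 3. A call on $x\notin Z$ stops within distance $h$, so it makes at most $2(|R(x)|-1)$ range counts. Since $d\ge2$, the function $1/|\nabla F|$ is integrable on $D$. By (2), these calls make $\tilde O(ns^{(d-1)/2})=\tilde O(n^{1/2+1/(2d)})$ range counts in expectation. The noise test and the calls on $Z$ add $O(n^{1/2+d\eta})$, which is smaller. The time follows from Lemma 5 and (1). □

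## 4 Border-DPC

An ambiguous comparison does not matter when all its outcomes lead to the same label. Border-DPC uses this to avoid most calls to $\mathrm{Dep}$.

### 4.1 Label Propagation

Compute $\hat\rho$ and $Q$ as in §3. Visit the points of $Q$ in decreasing order of $\hat\rho$. For each point $x$ that has no label yet, do the following.

1. **Shortcut.** Suppose that $|R(x)|\le L$, that every point of $R(x)$ is ordinary, and that the labeled points within distance $Lh$ of $x$ all have one label. Then give $x$ that label.
2. **Chain.** Otherwise, follow the path of $x$ with $\mathrm{Dep}$ until it reaches a labeled point or a center. Give the resulting label to all points visited.

**Lemma 6.** *For large $n$, on the event of Lemma 3, every label assigned is correct. The points on which a single chain calls $\mathrm{Dep}$ are pairwise ambiguous.*

*Proof.* When $x$ is visited, all points with larger estimates have labels. An unlabeled point $y$ on the path of $x$ has $\rho(y)\ge\rho(x)$, and so
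$$\hat\rho(x)-2E\le\hat\rho(y)\le\hat\rho(x).$$
This proves the second claim.

Suppose the first two conditions of the shortcut hold. An unlabeled point of the path within distance $Lh$ of $x$ belongs to $R(x)$. It is therefore ordinary, it is not a center, and its step has length at most $h$. Since $|R(x)|\le L$, the path reaches a labeled point within $L$ steps, and that point is within distance $Lh$ of $x$. So the shortcut has a label to assign, and it is correct by induction. Chains follow exact dependent points, so they are correct too. □

It remains to show that few chains make range counts.

### 4.2 Paths Follow the Gradient

Choose a constant $\beta>0$ with the following property. For every $x\in D$, with $g=|\nabla F(x)|$, the ball $B(x,\beta g)$ has diameter less than $r$, and $|\nabla F-\nabla F(x)|\le g/10$ on it. Put $T=\beta/10$. Then $\varphi_t(x)\in B(x,\beta g/4)$ for $0\le t\le2T$, whenever $g>0$.

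**Lemma 7.** *Under Assumption 1, w.h.p. the path of every $x\in P\cap(D\setminus Z)$ reaches a point within distance $\gamma$ of $\varphi_T(x)$, using only steps of length at most $h$.*

*Proof.* A Poisson process of intensity $nf$ has exactly $n$ points with probability $\Theta(n^{-1/2})$, so it suffices to treat that process. By the Mecke formula, it suffices to add one fixed point $x\in D\setminus Z$ and to bound its failure probability by $n^{-\omega(1)}$, uniformly in $x$. Put $g=|\nabla F(x)|\ge\gamma$ and $\mathcal B=B(x,\beta g)$.

*Step 0: Freezing the order.* Each point in $\mathcal B$ contributes $1$ to $\rho(u)$ for every $u\in\mathcal B$. Thus the differences $\rho(v)-\rho(u)$ on $\mathcal B$ depend only on the points outside $\mathcal B$. Condition on those points. We may assume that they give the difference bound of Lemma 1(a) on $\mathcal B$. The order $\succ$ on $\mathcal B$ is now deterministic, and the process inside $\mathcal B$ is still Poisson.

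Until Step 4, lengths are measured in units of $s$, so the intensity lies between two positive constants. For a large constant $C$, set
$$J=\lceil5K\rceil,\quad p=e^{-CK\log K},\quad M=\lceil(J+1)p^{-1}\log^2n\rceil,\quad W=3MK,\quad \zeta=W^2\sqrt s/g .$$
Since $K\log K=o(\log n)$, we have $W=n^{o(1)}$ and $\zeta\le n^{-\eta+o(1)}$.

Let $\mathcal B'$ be the ball concentric with $\mathcal B$ of three quarters its radius. The stopping rule of Step 4 keeps the path in $\mathcal B'$. For $y\in\mathcal B'$, let $e_y$ be the unit gradient at $y$. Taylor's theorem, Lemma 1(a) and $(ns)^{-1/2}\le\sqrt s$ give
$$\left|\frac{\rho(v)-\rho(u)}{ns|\nabla F(y)|}-\langle v-u,e_y\rangle\right|<\zeta\qquad\text{for all }u,v\in B(y,W).\tag{3}$$

*Step 1: Exploring the path.* Let $x_0=x,x_1,\dots$ be the path, and let $r_j=|x_{j+1}-x_j|$. Reveal $x_{j+1}$ by growing a ball about $x_j$ inside $\{u\succ x_j\}$. Declare failure if its radius reaches $K$. Given everything revealed, the process on the unexplored region is Poisson. The only points revealed are path points.

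Place the current point $x_k$ at the origin, and write $e=e_{x_k}$. We claim that, for $1\le t\le J$ and $j<k$,
$$\operatorname{dist}\big(te,B(x_j,r_j)\big)\ge\sqrt{K^2+t^2/2}-K.\tag{4}$$
This is clear if $|x_j|\ge W$. Otherwise, $x_k\succ x_j$ gives $r_j\le|x_j|$ and, by (3), $\langle x_j,e\rangle\le\zeta$. Hence $|te-x_j|^2\ge r_j^2+t^2/2$, and (4) follows from $r_j\le K$.

This has two consequences, whatever the past.

(i) The ball $B(Ke/2,K/20)$ is unexplored and higher than $x_k$. So the next step fails with probability $n^{-\omega(1)}$. This remains true if $B(x_k,3)$ has already been searched.

(ii) Before the search about $x_k$ begins, the balls of radius $1/(10K)$ about $e,2e,\dots,Je$ are unexplored. With probability at least $p$, each holds exactly one point, and no other new point lies within distance $4$ of the segment $[0,Je]$. The path then visits these $J$ points in order, and the last has no higher point within distance $3$.

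*Step 2: Blocks.* Divide the path into consecutive blocks. A block starting at $y$ ends at the first point $z$ with these two properties:

- The last $J$ steps belong to the block, and each has length at most $1.1$ and $e_y$-component at least $0.9$.
- The search about $z$ has reached radius $3$ without finding a point.

The next block resumes that search. A block fails if a step fails, or if it has not ended after $M$ steps.

The unit gradient changes by $o(1)$ within a block. After the block's first step, apply (ii) once every $J+1$ steps. Together with (i), this shows that a block fails with conditional probability $n^{-\omega(1)}$.

When a block ends at $z=x_k$, the explored part of $\{u\succ z\}$ is exactly its intersection with $B(z,3)$. To see this, consider the earlier searches.

- The search about $x_{k-1}$ lies in $B(z,3)$.
- For $k-J\le j\le k-2$, the search about $x_j$ lies at least $0.7$ behind $z$ in direction $e_y$. It is lower than $z$ by (3).
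- For $j<k-J$, (3) shows that $\rho\le\rho(x_{k-J})+1.1\,nsg(K+\zeta)$ on the search about $x_j$. It also gives $\rho(z)\ge\rho(x_{k-J})+0.9\,nsg(0.9J-\zeta)$, which is larger.

*Step 3: The mean of a block.* Let $y$ be the end of a block. Let $\Delta$ be the displacement over the next block, with $\Delta=0$ if it fails. By Step 2, this block is determined by a fresh Poisson process on $\{u\succ y\}\setminus B(y,3)$, restricted to $B(y,W)$.

Compare it with an *ideal* block that uses the same rules. The ideal process has constant intensity $f(y)$ on $\{\langle u-y,e_y\rangle>0\}\setminus B(y,3)$, and is ordered by the $e_y$-coordinate. This model is invariant under the reflection that fixes the line $y+\mathbb Re_y$ and negates the orthogonal directions. Its mean displacement is therefore $\mu e_y$ for some $\mu$.

Inside $B(y,W)$, the two regions differ only within a slab of width $2\zeta$, by (3). The two intensities differ by $O(Ws)=O(\zeta)$. We can thus couple the processes to agree there, except with probability $O(W^d\zeta)$. Except with probability $O(W^{2d}\zeta)$, no two of the ideal points there have $e_y$-coordinates within $\zeta$ of each other. Then the orders agree by (3), and the blocks coincide. Hence
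$$\mathbb E[\Delta\mid\text{past}]=\mu e_y+O(W^{2d+1}\zeta).\tag{5}$$
The coupling also shows that the ideal block fails with probability $o(1)$. A successful ideal block advances by at least $0.9J$, so $1\le\mu\le W$.

*Step 4: Summing the blocks.* Return to the original units. Let $y_1,y_2,\dots$ be the ends of the blocks, so that $|y_1-x|\le Ws$. Put $\theta_i=s\mu_i/|\nabla F(y_i)|$ and $t_i=\sum_{j<i}\theta_j$. Stop at a failure, or when $t_i\ge T$, or when $y_i\notin B(x,\beta g/2)$. Since $Ws=o(g)$, all searches stay in $\mathcal B'$.

We have $s/(2g)\le\theta_i\le2Ws/g$. So there are $O(g/s)$ blocks, and w.h.p. none fails. By (5),
$$y_{i+1}=y_i+\theta_i\nabla F(y_i)+b_i+\xi_i,$$
where $|b_i|\le n^{o(1)}s^{3/2}/g$, and the $\xi_i$ are martingale differences with $|\xi_i|\le2Ws$.

This is an Euler scheme for $\varphi$ with three sources of error.

- The biases total $\sum|b_i|\le n^{o(1)}\sqrt s$.
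- By Azuma's inequality, w.h.p. all partial sums of the $\xi_i$ are $O(W\sqrt s\log n)$.
- The discretization errors total $O(g\sum\theta_i^2)=O(Ws)$.

The discrete Gronwall inequality gives $|y_i-\varphi_{t_i}(x)|\le n^{o(1)}\sqrt s=o(\gamma)$ up to the stopping time. As $g\ge\gamma$, the points $y_i$ never leave $B(x,\beta g/2)$. The process therefore stops with $T\le t_i\le T+2Ws/g$, at a point within $o(\gamma)$ of $\varphi_T(x)$. □

### 4.3 Borders Are Thin

We use two results on smooth dynamics on a closed manifold.

**Lipschitz shadowing.** A Morse–Smale flow is structurally stable [11], and hence has the following property [14, 12]. There is a constant $C$ such that, for all small $\sigma$, if a map $z$ from $\mathbb R$ to the manifold satisfies
$$\operatorname{dist}(z(t+t'),\varphi_{t'}z(t))\le\sigma\qquad\text{for all }t\text{ and }|t'|\le1,$$
then $\operatorname{dist}(z(t),\varphi_{\alpha(t)}x^*)\le C\sigma$ for all $t$, for some point $x^*$ and some increasing homeomorphism $\alpha$ of $\mathbb R$ with $|\alpha(t)-t|\le C\sigma|t|$.

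**Yomdin's theorem** [20]. If $\Psi$ is a $C^\infty$ diffeomorphism and $\Lambda$ is a compact $C^\infty$ submanifold, then $\limsup_m\frac1m\log\operatorname{vol}(\Psi^m\Lambda)$ is at most the topological entropy of $\Psi$.

To apply them, place $D$ in a large flat torus. Extend $F$ from a neighborhood of $D$ to a Morse function that is below $\tau'$ outside $D$. For each critical point outside $D$, perturb the gradient field slightly above its level, as in [17], to make its unstable manifold transversal to all stable manifolds. These changes lie outside $D$ and away from the critical points, and $F$ still increases along orbits. Unstable manifolds that start in $D$ stay in $D$ and are covered by Assumption 2. We obtain a Morse–Smale flow on the torus, still denoted by $\varphi$.

**Lemma 8.** *Under Assumptions 1 and 2, there is a deterministic set $U\subset D$ with*
$$\int_U\frac{dx}{|\nabla F(x)|}\le\gamma\,n^{o(1)}$$
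*such that the following holds w.h.p. If two points of $Q$ at distance at most $\gamma$ have different labels, then every point of $D$ within distance $\gamma$ of either belongs to $U$.*

*Proof. Step 1: Approximate orbits.* Fix a large constant $C_1$. A *$\gamma$-orbit* is a sequence $z_0,z_1,\dots$ in $D$ with $|z_{i+1}-\varphi_T(z_i)|\le\gamma$, stopped at the first index $k$ with $|\nabla F(z_k)|<C_1\gamma$. Before it stops,
$$F(z_{i+1})-F(z_i)\ge0.81\,T|\nabla F(z_i)|^2-1.1\,\gamma|\nabla F(z_i)|\ge\tfrac T2|\nabla F(z_i)|^2 .$$
By nondegeneracy, the right side is at least a constant times $\gamma^2$ plus the distance from $F(z_i)$ to the critical values. Each interval between critical values is therefore crossed in $O(\log n)$ steps. So $k=O(\log n)$, and $z_k$ lies within $O(\gamma)$ of a critical point $c$.

Join the $z_i$ by flow segments, prepend the backward orbit of $z_0$, and append the constant orbit at $c$. Shadowing, with $\sigma=O(\gamma)$, gives a point $x^*$ within $O(\gamma)$ of $z_0$. Its orbit stays within $O(\gamma)$ of $c$ after time $2kT$. Hence $\varphi_m(x^*)$ lies in a fixed compact local stable manifold of $c$, where $m=O(\log n)$ is one integer that works for all $\gamma$-orbits.

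If $c$ is not a local maximum, this local stable manifold is a smooth disc of dimension at most $d-1$. It lies in some closed smooth hypersurface $\Sigma_c$. Let $U$ be the set of points of $D$ within distance $C_2\gamma$ of one of the hypersurfaces $\varphi_{-m}(\Sigma_c)$, for a large constant $C_2$. Every $\gamma$-orbit that does not end near a maximum starts within $O(\gamma)$ of one of them.

*Step 2: Labels.* We first show that all points of $Q$ within $O(\gamma)$ of a local maximum $c$ have the same label. Let $z$ be such a point, and fix a small ball about $c$. Let $A$ be the set of sample points in this ball that are at least as high as $z$. By Lemma 1(a), $A$ lies within $o(1)$ of $c$. Every point of $A$ except the highest thus has $\delta=o(1)$ and has its dependent point in $A$. So $z$ has the label of the highest point in the ball.

Now let $x,x'\in Q$ be within distance $\gamma$ and have different labels. By Lemma 7, each of their paths contains a $\gamma$-orbit, and passes no center before that orbit ends. If either orbit does not end near a maximum, Step 1 gives the claim. They cannot end near the same maximum, since the labels differ.

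So suppose they end near different maxima. The two shadowing points lie in different basins of attraction, and the segment between them lies in $D$, within $O(\gamma)$ of $x$. Basins are open and disjoint, so some point of this segment is attracted to no maximum. Its exact orbit gives a $\gamma$-orbit that does not end near a maximum. Step 1 again gives the claim.

*Step 3: Curvature.* Let $\Sigma=\varphi_{-m}(\Sigma_c)$ have principal curvatures $\lambda_i$. Put $\Pi=\prod_i(1+\lambda_i^2)^{1/2}$ and $V=\int_\Sigma\Pi$. The unit normal bundle of $\Sigma$ has volume $2V$. It is the image of the unit normal bundle of $\Sigma_c$ under $\Psi^m$, where
$$\Psi(u,v)=\left(\varphi_{-1}(u),\ \frac{G^{\top}v}{|G^{\top}v|}\right)$$
and $G$ is the derivative of $\varphi_1$ at $\varphi_{-1}(u)$.

A recurrent point of $\Psi$ lies over a critical point. There $G$ is the exponential of the Hessian, so it is positive definite, and every orbit in the fiber converges. Thus all recurrent points are fixed, and $\Psi$ has entropy zero by the variational principle. Yomdin's theorem gives $V\le e^{o(m)}=n^{o(1)}$.

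*Step 4: Volume.* Let $c'$ be a critical point, and let $t>0$ be small. Consider the field
$$X(y)=\frac{y-c'}{\ell},\qquad \ell=(|y-c'|^2+t^2)^{1/2}.$$
It has $|X|\le1$, and its divergence along $\Sigma$ is at least $(d-2)/\ell+t^2/\ell^3$. This is nonnegative everywhere and at least $1/(3t)$ on $B(c',t)$. Multiply $X$ by a fixed cutoff function equal to $1$ near $c'$, and apply the divergence theorem on $\Sigma$. The mean curvature is $O(\Pi)$, so
$$\operatorname{area}(\Sigma\cap B(c',t))=O(tV).$$

Within distance $C_2\gamma$ of $\Sigma$, the normal map has Jacobian at most $\prod_i(1+C_2\gamma|\lambda_i|)\le1+O(\gamma\Pi)$. This gives $\operatorname{vol}(U)\le\gamma n^{o(1)}$. For $t\ge C_2\gamma$, it also gives
$$\operatorname{vol}(U\cap B(c',t))\le\gamma t\,n^{o(1)} .$$
Each of the $O(\log n)$ dyadic shells about $c'$ therefore contributes at most $\gamma n^{o(1)}$ to the integral. The innermost ball contributes $O(\gamma^{d-1})=O(\gamma)$. □

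### 4.4 Analysis

**Theorem 2.** *Under Assumptions 1 and 2, Border-DPC w.h.p. returns the exact noise set, centers and labels. In expectation it makes $n^{1/2+o(1)}$ range counts, and its other work is $\tilde O(n)$. For every fixed $\varepsilon>0$, it can be run in expected time $O(n^{3d/(2d+2)+\varepsilon})$. For $d=2$, the expected time is $n^{1+o(1)}$.*

*Proof.* Correctness is Lemma 6. Each shortcut test examines $\tilde O(1)$ points, and $\mathrm{Dep}$ is called at most once per point. By Lemma 5, the work apart from range counts is $\tilde O(n)$.

The noise test, the calls on $Z$, and all range counts in $Z^+$ total $O(n^{1/2+d\eta})$ in expectation. Consider a call $\mathrm{Dep}(y)$ with $y\notin Z$, in a chain started at $x$. It makes at most $2(|R(y)|-1)$ range counts, all in $R(y)$.

Take the maximal run of consecutive chain points outside $Z$ that ends at $y$. Its steps have length at most $h$, and its points are pairwise ambiguous. If it had more than $L$ points, its last $L+1$ points would lie in $R(y)$, contrary to Lemma 4. So the run has at most $L$ points and lies within distance $Lh$ of $y$. There are three cases.

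1. *The run follows a jumper.* This accounts for $O(L)$ calls in total, and so for $O(L^2)$ range counts.
2. *The run follows another point of $Z$.* Then $R(y)\subset Z^+$.
3. *The run starts at $x$.* Then $x\notin Z$, so $|R(x)|\le L$, and the shortcut failed for another reason. If $R(x)$ contains a point that is not ordinary, that point is in $Z$, and again $R(y)\subset Z^+$. Otherwise two different labels occur within distance $Lh$ of $x$. Since $2Lh\le\gamma$, Lemma 8 gives $y\in U$.

By (2) and Lemma 8, the calls on $U\setminus Z$ make an expected
$$\tilde O\big(ns^{(d-1)/2}\big)\cdot\gamma\,n^{o(1)}=ns^{d/2}\,n^{\eta+o(1)}=n^{1/2+\eta+o(1)}$$
range counts. The expected total is therefore $O(n^{1/2+d\eta})$. The algorithm does not depend on $\eta$, which can be arbitrarily small, so the total is $n^{1/2+o(1)}$.

For the time, use Lemma 2 with $N=n^{(d-2)/(2(d^2-1))}$, which is the choice in (1) for $m=\sqrt n$. For $d=2$ this is $N=1$, and each range count takes $\tilde O(\sqrt n)$ time. □

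## 5 Conclusion

For smooth samples with a fixed cutoff, a noise threshold proportional to $n$, and Morse–Smale structure, a grid estimate and $n^{1/2+o(1)}$ range counts w.h.p. give the exact DPC clustering. The expected time is almost linear in the plane, and its exponent is below $3/2$ in every fixed dimension.

The results are asymptotic, and we report no experiments. They do not cover worst-case inputs, regions where the expected density is flat, or a cutoff that shrinks with $n$ or is chosen from the sample. Whether almost linear time is possible for $d\ge3$ remains open, as does a parallel version of Border-DPC with the same work.
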